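# Time-Reversed BSDE Solvers Beat the Monte Carlo Rate by Reusing Their Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-reversed BSDE solver of Mei and Taghvaei estimates the adjoint process of a controlled diffusion by regression on $N$ reversed trajectories. The fitted function also generates the regression labels, on the same trajectories. We show that this feedback is dissipative: the minimized training loss has no martingale part, and its Itô correction is nonpositive. With Sobolev kernel ridge regression, the solver therefore obeys the energy estimate of the underlying PDE almost surely, for every $N$ and every approximate score. On the $n$-dimensional torus with elliptic noise, its error for a terminal gradient in $H^p$ is $N^{-p/n}$ up to logarithms. This is the optimal rate for noise-free data. Degenerate noise costs at most two derivatives. Redrawing the trajectories at each iteration destroys the effect. Already for Brownian motion, the same regression becomes inconsistent, and no fixed translation-equivariant linear smoother does better than $N^{-p/(n+2)}$.

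## I. INTRODUCTION

Fine-tuning a diffusion model by stochastic optimal control requires the gradient of an expected terminal cost. Adjoint matching [3] obtains it by regression on a noisy pathwise adjoint. Mei and Taghvaei [1], building on [2], [4], compute instead the adapted adjoint, which solves a backward stochastic differential equation (BSDE). Their time-reversed solver (TR-BSDE) simulates $N$ reversed trajectories, carries a label along each, and fits a function $\phi$ to the labels. The reported gains in accuracy are tentatively attributed to denoising in [2], where a justification is left open. The analysis in [1] concerns infinitely many samples.

In this solver the labels are driven by the derivatives of $\phi$, and the trajectories are drawn only once. Thus $\phi$ is fitted to labels that it has itself produced, on the same paths. This looks like a source of overfitting, for which the usual remedy is to resample. We ask what the feedback does to the accuracy at finite $N$. It turns out to stabilize the solver, and resampling is harmful.

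Error bounds for least-squares Monte Carlo BSDE solvers contain a statistical term that decays no faster than $N^{-1/2}$ [5], [6]. Regress-later methods can pass this barrier, but they need basis functions with explicit conditional expectations [7]–[9]. Keeping the stochastic integral in the regression is a known way to reduce variance [5], [10], [11]. The closest earlier work is on sequential control variates [12]–[14]. These methods converge geometrically to an approximation floor when each iteration uses sufficiently many new samples. To our knowledge, no regression solver for general diffusions has been shown to attain the noise-free optimal rate in the total number of trajectories.

This paper makes three contributions. (i) We prove a pathwise dissipation identity for the training loss, valid for smooth models including neural networks, and deduce unconditional stability for kernel regression. (ii) We show that the kernel solver attains the noise-free optimal rate up to logarithms. (iii) We compute the error of the resampled iteration exactly on a benchmark, and prove that it is polynomially worse. For Brownian motion and a terminal gradient in the unit ball of $H^p$, the worst-case errors compare as follows.

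| Method | Trajectories | Error |
|---|---|---|
| Regression on the pathwise adjoint | $N$ | at least $cN^{-p/(2p+n+2)}$ |
| TR-BSDE with resampling | $N$ per iteration | at least $cN^{-p/(n+2)}$ |
| TR-BSDE with reuse | $N$ in total | at most $CN^{-p/n}(\log N)^{1+p/n}$ |

Sec. II formulates the solver as a particle system. Sec. III proves dissipation and stability, Sec. IV proves the error bound, and Sec. V contains the comparison.

## II. PROBLEM FORMULATION

Fix a feedback law and consider the closed-loop diffusion on $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$, with terminal cost $\ell_f$. Throughout, $t\in[0,T]$ is *reversed* time, so $t=0$ is the terminal time of the control problem. Let $b(t,x)$ be the drift and $g(t,x)$ the diffusion matrix, with columns $g_1,\dots,g_n$. Let $s(t,x)$ be an approximate score. Put $G=gg^\top$, $D_a=g_a\cdot\nabla$, and

$$
\mathcal L=b\cdot\nabla+\tfrac12\mathrm{Tr}(G\nabla^2),\qquad 
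\tilde{\mathcal L}=(s-b)\cdot\nabla+\tfrac12\mathrm{Tr}(G\nabla^2).
$$

These operators act componentwise on vector fields. The driver of the adjoint BSDE is linear, of the form $Ay+\sum_aB_az_a$ with matrices $A(t,x)$ and $B_a(t,x)$. The adapted adjoint pair is obtained by evaluating $u$ and $(D_au)_a$ along the state, where $u$ is the smooth solution of

$$
\partial_tu=\mathcal Mu:=\mathcal Lu+Au+\sum_aB_aD_au,\qquad u_0=\nabla\ell_f. \tag{1}
$$

We assume that $b,g,A,B_a,\ell_f$ are smooth. The matrix $G$ may be degenerate. The function $s$ is deterministic, continuous, and Lipschitz in $x$. It need not be close to the true score.

We use normalized Lebesgue measure, $\langle k\rangle^2=1+|k|^2$, and the Sobolev norms $\|\psi\|_m^2=\sum_k\langle k\rangle^{2m}|\hat\psi(k)|^2$. Fix an integer $q>n/2+3$ and a penalty $\lambda>0$. With independent Wiener processes $W^{ia}$, the solver is the system, for $i=1,\dots,N$,

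$$
dX^i_t=(s-b)(t,X^i_t)\,dt+\sum_ag_a(t,X^i_t)\,dW^{ia}_t, \tag{2}
$$

$$
dY^i_t=\Big[AY^i_t+\sum_aB_aD_a\phi_t+(\mathcal L+\tilde{\mathcal L})\phi_t\Big](X^i_t)\,dt+\sum_aD_a\phi_t(X^i_t)\,dW^{ia}_t, \tag{3}
$$

$$
\phi_t=\arg\min_{\phi\in H^q}\ \frac1N\sum_{i=1}^N|Y^i_t-\phi(X^i_t)|^2+\lambda\|\phi\|_q^2, \tag{4}
$$

with $Y_0^i=u_0(X_0^i)$. The term $(\mathcal L+\tilde{\mathcal L})\phi=s\cdot\nabla\phi+\mathrm{Tr}(G\nabla^2\phi)$ is the correction called $c$ in [1].

System (2)–(4) is the fixed-point equation of [1, Alg. 1] when the fit at each time is a kernel ridge regression. Its Euler discretization is the single-sweep method [2, Alg. 2] with the same regression. The minimizer in (4) is linear in the labels and $C^2$ in the positions. Given the trajectories, (3) is therefore a linear SDE with bounded coefficients, and it has a unique global solution.

We measure the error in both components of the adjoint pair:

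$$
\mathrm{Err}(\phi)^2:=\mathbb E\Big[\sup_{t\le T}\|\phi_t-u_t\|_0^2+\int_0^T\sum_a\|D_a(\phi_t-u_t)\|_0^2\,dt\Big]. \tag{5}
$$

## III. DISSIPATION OF THE TRAINING LOSS

### A. Notations

The residuals are $R^i_t=Y^i_t-\phi_t(X^i_t)$. We write $(v,w)_N=\frac1N\sum_iv^i\cdot w^i$ and $|v|_N^2=(v,v)_N$, where a function is identified with its values at the current positions. The regression norm and the training loss are

$$
\|\psi\|_*^2=|\psi|_N^2+\lambda\|\psi\|_q^2,\qquad \mathcal E_t=|R_t|_N^2+\lambda\|\phi_t\|_q^2 .
$$

Positive constants $c,C$ may change from line to line. They do not depend on $N$, $\lambda$ or $\ell_f$.

### B. An identity for general models

The basic identity does not require a linear model. Let $\theta$ range over a separable Hilbert space, and let $\phi^\theta(x)$ and $\partial_\theta\phi^\theta(x)$ be $C^2$ in $(\theta,x)$. For data $z=(x^i,y^i)_{i\le N}$, put

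$$
J(\theta,z)=\frac1N\sum_i|y^i-\phi^\theta(x^i)|^2+\lambda\|\theta\|^2 .
$$

This covers (4), and also smooth neural networks with weight decay.

**Proposition 1.** *Let $z_t=(X^i_t,Y^i_t)_{i\le N}$ solve (2)–(3) with $\phi_t=\phi^{\theta_t}$. Suppose that $d\theta_t=\mu_t\,dt+\sum_{i,a}\xi_t^{ia}\,dW_t^{ia}$, and that $\theta_t$ is a local minimizer of $J(\cdot,z_t)$ at each time. Then $\mathcal E_t=J(\theta_t,z_t)$ is absolutely continuous, and*

$$
\dot{\mathcal E}=2(R,\mathcal M\phi+AR)_N-\Gamma,\qquad 
\Gamma:=\frac12\sum_{i,a}\partial_\theta^2J[\xi^{ia},\xi^{ia}]\ge0. \tag{6}
$$

*Proof.* Let $v^{ia}$ be the coefficient of $dW^{ia}$ in $dz$. Since $\partial_\theta J(\theta_t,z_t)=0$, its martingale part vanishes:

$$
\partial_\theta\partial_zJ[\,\cdot\,,v^{ia}]+\partial_\theta^2J[\,\cdot\,,\xi^{ia}]=0 .
$$

Substituting both facts into Itô's formula gives

$$
d\mathcal E=\partial_zJ\,dz+\frac12\sum_{i,a}\partial_z^2J[v^{ia},v^{ia}]\,dt-\Gamma\,dt .
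$$

The first two terms are the Itô differential of $J(\theta,z_t)$ for frozen $\theta$, evaluated at $\theta=\theta_t$. For frozen $\theta$, the process $Y^i-\phi^\theta(X^i)$ has noise coefficients $D_a(\phi_t-\phi^\theta)(X^i)$. At $\theta=\theta_t$ these vanish, and the drift equals $\mathcal M\phi_t(X^i)+AR^i$. The two terms therefore sum to $2(R,\mathcal M\phi+AR)_N\,dt$. ∎

By the implicit function theorem, the hypothesis on $\theta_t$ holds for as long as one follows a nondegenerate local minimizer.

### C. Pathwise stability

From now on we use (4), so that $\theta=\phi$ and $d\phi=\mu\,dt+\sum_{i,a}\xi^{ia}dW^{ia}$ in $H^q$. The normal equation is

$$
(R,\psi)_N=\lambda\langle\phi,\psi\rangle_q\qquad\text{for all }\psi\in H^q. \tag{7}
$$

It shows that $\hat\phi(k)=O(\langle k\rangle^{-2q})$, and hence $\phi\in H^{q+2}$. Itô's formula gives

$$
dR^i=\Big[\mathcal M\phi+AR^i-\mu-\sum_aD_a\xi^{ia}\Big](X^i)\,dt-\sum_{j,a}\xi^{ja}(X^i)\,dW^{ja}.
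$$

Differentiate (7) for fixed $\psi$ and compare martingale parts and drifts. This yields

$$
\langle\xi^{ia},\psi\rangle_*=\frac1N R^i\cdot D_a\psi(X^i), \tag{8}
$$

$$
\langle\mu,\psi\rangle_*=(\mathcal M\phi+AR,\psi)_N+(R,\tilde{\mathcal L}\psi)_N-\frac1N\sum_{i,a}D_a(\xi^{ia}\cdot\psi)(X^i). \tag{9}
$$

Here $\Gamma=\sum_{i,a}\|\xi^{ia}\|_*^2$. Thus (6) says that the entire quadratic variation of the estimator is subtracted from its training loss.

**Proposition 2.** *For every $N$, $\lambda$, $s$ and initial configuration, almost surely,*

$$
\dot{\mathcal E}+\Gamma+\frac\lambda2\sum_a\|D_a\phi\|_q^2\le C\mathcal E, \tag{10}
$$

*where $C$ depends only on $n,q,b,g,A,B_a$. In particular, for all $t\le T$,*

$$
\mathcal E_t+\int_0^t\Gamma_r\,dr\le \exp(Ct)\,\mathcal E_0,\qquad 
\|\phi_t\|_q^2+\frac{|R_t|_N^2}{\lambda}\le\exp(Ct)\|u_0\|_q^2. \tag{11}
$$

*Proof.* We first recall the classical energy estimate for degenerate parabolic operators [15]. For an integer $m\ge0$ and a smooth vector field $v$, the Leibniz rule and integration by parts give

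$$
|\langle\psi,v\cdot\nabla\chi\rangle_m+\langle v\cdot\nabla\psi,\chi\rangle_m|\le C\|\psi\|_m\|\chi\|_m .
$$

Write $\mathcal L=\frac12\sum_aD_a^2+v_0\cdot\nabla$. Apply this bound with $(v,\chi)=(g_a,D_a\psi)$ and with $(v,\chi)=(v_0,\psi)$. Young's inequality then gives

$$
2\langle\psi,\mathcal M\psi\rangle_m\le C\|\psi\|_m^2-\frac12\sum_a\|D_a\psi\|_m^2,\qquad\psi\in H^{m+2}. \tag{12}
$$

Since $\mathcal M\phi\in H^q$, equation (7) gives $(R,\mathcal M\phi)_N=\lambda\langle\phi,\mathcal M\phi\rangle_q$. Inserting this and (12) into (6) proves (10). Gronwall's lemma gives the first bound in (11). Taking $u_0$ as a competitor in (4) gives $\mathcal E_0\le\lambda\|u_0\|_q^2$, and hence the second. ∎

**Remark 1 (The role of time reversal).** The integral in (3) uses $\phi$ at the start of each reversed time step. Taking $\phi$ at the other end, as an Itô integral in the original time would, adds the covariation $\sum_aD_a\xi^{ia}(X^i)\,dt$ to $dY^i$. By (8), this adds $2\Gamma$ to (6). The dissipation $-\Gamma$ then becomes a source $+\Gamma$.

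## IV. ERROR ANALYSIS

Accuracy requires the trajectories to cover the state space.

**Assumption 1.** The trajectories $X^i$ are independent and identically distributed. The density of $X^i_t$ lies between two positive constants, uniformly in $t\le T$.

By the maximum principle for the Fokker–Planck equation, the density bounds hold whenever $s$ is smooth and the initial density is smooth and positive. For a constant $\kappa_0$ to be chosen, set

$$
\kappa=\kappa_0\log N,\qquad\eta=(\kappa/N)^{1/n},\qquad\lambda=\eta^{2q}. \tag{13}
$$

Thus $\eta$ is the spatial resolution, and a cell of that size holds about $\kappa$ particles. We take $N$ large enough that $1\le\kappa\le N$. Let $P$ be the Fourier projection onto $\langle k\rangle\le1/\eta$.

### A. Sampling inequalities

Call a configuration *good* if, for all $\psi$ with finite right-hand sides,

$$
\|\psi\|_0^2\le C_1\|\psi\|_*^2,\qquad|\psi|_N^2\le C_1\big(\|\psi\|_0^2+\eta^{2(q-2)}\|\psi\|_{q-2}^2\big). \tag{14}
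$$

Such inequalities are standard for scattered data [16]. We need them at all times simultaneously. Good configurations form a closed set. Let $\tau$ be its exit time, with $\tau=\infty$ if there is no exit during $[0,T]$.

**Lemma 1.** *For a suitable constant $C_1$, $\ \mathbb P(\tau<\infty\mid X^1_0)\le CN^4\exp(-c\kappa)$.*

*Proof.* Partition the torus into cubes $Q$ of side $h\in[\delta\eta/2,\delta\eta]$, where $\delta=\delta(n,q)\le1$ is fixed below. There are at most $CN$ cubes. Let $Q^-$ and $Q^+$ be the concentric cubes of sides $h/2$ and $3h/2$. Take a time grid of mesh at most $N^{-3}$ with at most $CN^3$ points, and consider particles $2,\dots,N$.

By Chernoff's bound, except with probability $CN^4\exp(-c\kappa)$, at each grid time every $Q^-$ holds at least $c\kappa$ of these particles and every $Q^+$ holds at most $C\kappa$. Since $h\ge c/N$, the exponential martingale inequality shows that none of them moves by $h/4$ within a grid interval, except with probability $CN^4\exp(-cN)$. Both exceptional events are independent of particle 1. Outside them, every $Q$ holds between $c\kappa$ and $C\kappa$ particles at all times, and so

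$$
c\sum_Q|Q|\min_Q|\psi|^2\le|\psi|_N^2\le C\sum_Q|Q|\max_Q|\psi|^2 .
$$

Since $q-2>n/2$, the rescaled Sobolev–Poincaré inequality on each cube gives

$$
\sum_Q|Q|(\operatorname{osc}_Q\psi)^2\le C'\sum_{j=1}^{q-2}h^{2j}\|\nabla^j\psi\|_0^2\le C''\delta^2\big(\|\psi\|_0^2+\eta^{2(q-2)}\|\psi\|_{q-2}^2\big),
$$

where $C',C''$ depend only on $n$ and $q$. The second inequality in (14) follows. We also obtain

$$
\|\psi\|_0^2\le C|\psi|_N^2+4C''\delta^2\big(\|\psi\|_0^2+\lambda\|\psi\|_q^2\big).
$$

Choosing $\delta$ with $8C''\delta^2\le1$ proves the first inequality. ∎

For a good configuration, $\|\psi\|_*^2$ is comparable to $\|\psi\|_0^2+\eta^{2q}\|\psi\|_q^2$. Consequently, for $j=0,1,2$,

$$
|\nabla^j\psi|_N\le C\eta^{-j}\|\psi\|_*,\qquad\sup_x|\nabla^j\psi(x)|\le C\eta^{-j-n/2}\|\psi\|_*. \tag{15}
$$

The first bound is (14) applied to $\nabla^j\psi$. The second is the Cauchy–Schwarz inequality for the Fourier series.

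### B. Consistency

The next lemma shows that $\phi$ solves (1) up to a defect controlled by the training loss.

**Lemma 2.** *For $t<\tau$,*

$$
\|\mu-\mathcal M\phi\|_0\le C\eta^{-2}\sqrt{\mathcal E},\qquad\sum_{i,a}\|\xi^{ia}\|_0^2\le C\Gamma. \tag{16}
$$

*If $G$ is uniformly positive definite, then also $\Gamma\ge c|R|_N^2/(\kappa\eta^2)$.*

*Proof.* The second bound in (16) follows from (14). For the first, let $w=\mathcal M\phi$. Then $\|w\|_{q-2}\le C\|\phi\|_q\le C\eta^{-q}\sqrt{\mathcal E}$. By (14) and the definition of $P$,

$$
\|w-Pw\|_0+|w-Pw|_N+\eta^q\|Pw\|_q\le C\eta^{q-2}\|w\|_{q-2}\le C\eta^{-2}\sqrt{\mathcal E}. \tag{17}
$$

Equation (9) can be written as

$$
\begin{aligned}
\langle\mu-Pw,\psi\rangle_*={}&(w-Pw,\psi)_N-\lambda\langle Pw,\psi\rangle_q+(AR,\psi)_N+(R,\tilde{\mathcal L}\psi)_N\\
&-\frac1N\sum_{i,a}D_a(\xi^{ia}\cdot\psi)(X^i).
\end{aligned}
$$

By (15) and (17), each of the first four terms is bounded by $C\eta^{-2}\sqrt{\mathcal E}\,\|\psi\|_*$. By (8) and (15), $\|\xi^{ia}\|_*\le CN^{-1}\eta^{-1-n/2}|R^i|$. Using (15) again and $N\eta^n=\kappa$, we get $\sup|\nabla^j\xi^{ia}|\le C\kappa^{-1}\eta^{-1-j}|R^i|$. The last term is therefore bounded by

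$$
C\kappa^{-1}|R|_N\big(\eta^{-2}|\psi|_N+\eta^{-1}|\nabla\psi|_N\big)\le C\eta^{-2}\sqrt{\mathcal E}\,\|\psi\|_* .
$$

Hence $\|\mu-Pw\|_*\le C\eta^{-2}\sqrt{\mathcal E}$. Together with (14) and (17), this proves (16).

For the lower bound, let $\chi$ be a rotation of a fixed smooth function supported in the unit ball, with $\nabla\chi(0)=g_a/|g_a|$ evaluated at $X^i$. Test (8) with $\psi(x)=R^i\chi((x-X^i)/\eta)$. Then $\|\psi\|_*^2\le C\eta^n|R^i|^2$ and $D_a\psi(X^i)=|g_a|R^i/\eta$. It follows that $\|\xi^{ia}\|_*^2\ge c|R^i|^2/(N^2\eta^{n+2})$. Summing over $i$ and $a$ finishes the proof. ∎

### C. The convergence rate

The following is the main result.

**Proposition 3.** *Let Assumption 1 hold, and choose $\lambda$ by (13) with $\kappa_0$ sufficiently large. For all sufficiently large $N$ and every $\ell_f$, the solution of (2)–(4) satisfies the following bounds.*

*(a) For every integer $p$ with $2\le p\le q$,*

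$$
\mathrm{Err}(\phi)\le C\Big(\frac{\kappa_0\log N}{N}\Big)^{(p-2)/n}\|\nabla\ell_f\|_p .
$$

*(b) If $G$ is uniformly positive definite, then for every integer $p$ with $0\le p\le q-3$,*

$$
\mathrm{Err}(\phi)\le C\kappa_0\log N\,\Big(\frac{\kappa_0\log N}{N}\Big)^{p/n}\|\nabla\ell_f\|_p .
$$

*Proof.* **Step 1: the initial fit.** Using the positions at time $0$, define

$$
S^2=|u_0-Pu_0|_N^2+\eta^{2p}\|u_0\|_p^2 .
$$

The upper density bound gives $\mathbb ES^2\le C\eta^{2p}\|u_0\|_p^2$. The objective in (4) at $Pu_0$ is at most $S^2$, and it equals $\mathcal E_0+\|Pu_0-\phi_0\|_*^2$. Put $e_t=\phi_t-u_t$. By (11) and (14),

$$
\sup_{t\le T}\mathcal E_t+\int_0^T\Gamma_t\,dt\le CS^2,\qquad\|e_0\|_0\le CS\ \text{ on }\{\tau>0\}. \tag{18}
$$

**Step 2: the error before $\tau$.** Let $\sigma=\tau\wedge T$, and set

$$
V^2=\mathbf 1_{\{\tau>0\}}\Big[\sup_{t\le\sigma}\|e_t\|_0^2+\int_0^\sigma\sum_a\|D_ae_t\|_0^2\,dt\Big],\qquad I=\eta^{-2}\int_0^\sigma\sqrt{\mathcal E_t}\,dt .
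$$

The variable $V$ is bounded, by (11). The error satisfies

$$
de=\mathcal Me\,dt+(\mu-\mathcal M\phi)\,dt+\sum_{i,a}\xi^{ia}dW^{ia}.
$$

Apply Itô's formula to $\exp(-Ct)\|e_t\|_0^2$. Using (12) with $m=0$, (16) and (18), we find

$$
V^2\le C\Big(S^2+VI+\sup_{t\le\sigma}|M_t|\Big),
$$

where the martingale $M$ has quadratic variation at most $CV^2S^2$ at time $\sigma$. The Burkholder–Davis–Gundy and Young inequalities give

$$
\mathbb EV^2\le C\,\mathbb E[S^2+I^2]. \tag{19}
$$

By (18), $I\le C\eta^{-2}S$. Hence $\mathbb EV^2\le C\eta^{2p-4}\|u_0\|_p^2$, which is the bound needed for (a).

**Step 3: decay of the loss under ellipticity.** To recover the two lost derivatives, we show that $\mathcal E$ decays after an initial layer of length $\epsilon_0:=\kappa\eta^2$. We use Fourier splitting [17], applied pathwise.

Since $g^{-1}$ is smooth, $\sum_a\|D_a\phi\|_q^2\ge c(\|\phi\|_{q+1}^2-\|\phi\|_q^2)$. By (10) and Lemma 2, for almost every $t<\sigma$,

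$$
\dot{\mathcal E}\le C_2\mathcal E-c_2\Lambda,\qquad\Lambda:=\epsilon_0^{-1}|R|_N^2+\lambda\|\phi\|_{q+1}^2 .
$$

For $\epsilon\ge\epsilon_0$, split the frequencies at $\langle k\rangle^2=1/\epsilon$, and write $\phi=u+e$ on the low ones. This gives

$$
\lambda\|\phi\|_q^2\le\epsilon\lambda\|\phi\|_{q+1}^2+2\Big(\frac{\eta^2}{\epsilon}\Big)^{q-p}\eta^{2p}\|u\|_p^2+2\Big(\frac{\eta^2}{\epsilon}\Big)^{q}\|e\|_0^2 .
$$

By (12), $\|u_t\|_p\le C\|u_0\|_p$. Since $\eta^2\le\epsilon$ and $q-p\ge3$, we obtain

$$
\mathcal E\le\epsilon\Lambda+C(\eta^2/\epsilon)^3(S+V)^2 .
$$

Choose $\epsilon_t=\epsilon_0+c_2t/4$. Then

$$
\frac{d}{dt}\Big(\epsilon_t^4\exp(-C_2t)\,\mathcal E_t\Big)\le c_2\exp(-C_2t)\,\epsilon_t^3(\mathcal E_t-\epsilon_t\Lambda_t)\le C\eta^6(S+V)^2 .
$$

Integrating, and using $t\le C\epsilon_t$, gives

$$
\sqrt{\mathcal E_t}\le C(\epsilon_0/\epsilon_t)^2S+C\eta^3\epsilon_t^{-3/2}(S+V).
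$$

A second integration gives

$$
I\le C\eta^{-2}\epsilon_0S+C\eta\,\epsilon_0^{-1/2}(S+V)\le C\kappa S+C\kappa^{-1/2}V .
$$

Insert this into (19). For large $N$ the term $C\kappa^{-1}\mathbb EV^2$ can be absorbed, and $\mathbb EV^2\le C\kappa^2\eta^{2p}\|u_0\|_p^2$. This is the bound needed for (b).

**Step 4: the exceptional event.** On $\{\tau=\infty\}$, the random variable in (5) equals $V^2$. Taking $0$ as a competitor in (4) gives $\mathcal E_0\le|u_0|_N^2$. By (11) and (12), that random variable is therefore always at most $C(\lambda^{-1}|u_0|_N^2+\|u_0\|_0^2)$.

By exchangeability and Lemma 1, its expectation on $\{\tau<\infty\}$ is at most $C\lambda^{-1}N^{4-c\kappa_0}\|u_0\|_0^2$. Since $\lambda\ge N^{-2q/n}$, this is at most $C\eta^{2q}\|u_0\|_0^2$ once $c\kappa_0\ge4+4q/n$. Both claims follow. ∎

The choice (13) does not depend on $p$. The score enters only through its supremum norm and the density bounds, so a wrong score causes no error floor. For smooth data, any algebraic rate is reached by taking $q$ large, even with degenerate noise.

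**Remark 2 (Optimality).** No method that evaluates $\nabla\ell_f$ at $N$ points can improve the exponent in (b). The argument is classical [18]. Let $\ell_f$ be a sum of $2N$ disjoint bumps of width $h\asymp N^{-1/n}$ and height $ch^{p+1}$, with independent random signs. Then $\|\nabla\ell_f\|_p\le1$, and at least $N$ signs are never observed. Each unobserved sign contributes $ch^{2p+n}$ to $\mathbb E\|\phi_0-u_0\|_0^2$. Hence $\mathrm{Err}\ge cN^{-p/n}$ for some choice of signs. For the heat equation the same bound holds for the integral term in (5) alone, because $\int_0^T\|\nabla\exp(t\Delta/2)v\|_0^2\,dt\ge(1-\exp(-T))\|v\|_0^2$ when $v$ has mean zero.

## V. COMPARISON WITH RESAMPLING

### A. The Brownian benchmark

Let $b=s=0$, $A=B_a=0$ and $g=I$, with uniform initial positions. The score is then exact, and $u_t=\exp(t\Delta/2)u_0$.

A *smoother* is a rule $\Pi[\mathbf x,\mathbf y]=\sum_iw_i(\cdot\,;\mathbf x)\,y^i$ whose real, measurable weights are bounded in $C^2$ uniformly in the configuration $\mathbf x$. We require that translating all the points translates the weights. The regression (4) is a smoother for every $\lambda>0$.

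**Resampled TR-BSDE.** Fix a smoother and start from $\phi^0=0$. At iteration $j$, draw $N$ new trajectories, solve (3) with $\phi^{j-1}$ in place of $\phi$, and set $\phi^j_t=\Pi[X_t,Y_t]$. This is the analogue of sequential control variates in the present setting.

**Projected non-adapted adjoint.** The first iterate has labels $Y^i_t=\nabla\ell_f(X^i_0)$, which are the pathwise adjoints. Thus $\phi^1$ is the baseline called PNAA in [1].

Define

$$
F_j(t)=\mathbb E\|\nabla(\phi_t^j-u_t)\|_0^2,\qquad
\beta(t)=\mathbb E\|\nabla(\Pi[X_t,u_t(X_t)]-u_t)\|_0^2,\qquad
\gamma=\mathbb E\sum_i\|\nabla w_i\|_0^2 .
$$

Here $\beta$ is the error with exact labels, and $\gamma$ measures the sensitivity to label noise.

**Proposition 4.** *For every smoother and every $j\ge1$,*

$$
F_j(t)=\beta(t)+\gamma\int_0^tF_{j-1}(r)\,dr. \tag{20}
$$

*Proof.* Condition on $e=\phi^{j-1}-u$. The label error $\zeta^i_t=Y^i_t-u_t(X^i_t)$ starts at zero and satisfies

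$$
d\zeta^i=\Delta e(X^i)\,dt+\nabla e(X^i)\,dW^i .
$$

For a smooth scalar $\psi$, let $\psi_r=\exp((t-r)\Delta/2)\psi$, so that $\psi_r(X^i_r)$ is a martingale. Since $X^i_r$ is uniform, the product rule gives

$$
\mathbb E[\zeta^i_t\psi(X^i_t)]=\int_0^t\!\!\int_{\mathbb T^n}(\psi_r\Delta e_r+\nabla e_r\nabla\psi_r)\,dx\,dr=0 .
$$

Hence $\mathbb E[\zeta^i_t\mid X^i_t]=0$. Itô's formula then gives $\mathbb E|\zeta^i_t|^2=\int_0^t\|\nabla e_r\|_0^2\,dr$.

Given the positions at time $t$, the $\zeta^i_t$ are independent and centered. The mean squared gradient error is therefore $\beta(t)+\sum_i\mathbb E[|\zeta^i_t|^2\|\nabla w_i\|_0^2]$. The norm $\|\nabla w_i\|_0$ depends only on the differences $X_t^l-X_t^i$, and these are independent of trajectory $i$. Each expectation thus factorizes. Averaging over $e$ proves (20). ∎

With reuse, the noise in the fit is removed from the residuals, as in (6). With resampling, (20) shows that it is added to the next set of labels.

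### B. Lower bounds

**Proposition 5.** *(a) Let $p\ge1$. There is $c=c(n,p,T)>0$ such that, for every $N$, every smoother and every $j\ge1$,*

$$
\sup_{\|\nabla\ell_f\|_p\le1}\mathrm{Err}(\phi^j)\ge cN^{-p/(n+2)},\qquad
\sup_{\|\nabla\ell_f\|_p\le1}\mathrm{Err}(\phi^1)\ge cN^{-p/(2p+n+2)} .
$$

*(b) Use the regression (4), tuned as in Proposition 3, and fix any nonconstant $\ell_f$. As $N\to\infty$, the quantity $\inf_j\mathrm{Err}(\phi^j)$ stays bounded away from zero, and*

$$
\liminf_{j\to\infty}\mathrm{Err}(\phi^j)\ge\exp\big(N^{2/n-o(1)}\big).
$$

*Proof.* Iterating (20) gives

$$
\mathrm{Err}(\phi^j)^2\ge\int_0^TF_j\,dt=\int_0^T\Big[\sum_{l<j}\frac{(\gamma(T-t))^l}{l!}\beta(t)+\frac{(\gamma(T-t))^j}{j!}\|\nabla u_t\|_0^2\Big]dt. \tag{21}
$$

Put $\alpha=\gamma T/2$ and $U=\int_0^{T/2}\|\nabla u_t\|_0^2\,dt$. Since $u_0$ has mean zero, $U\ge c\|u_0\|_0^2$. We have $\alpha^j/j!\ge1$ for $j\le\alpha$, and $\sum_{l\le\lfloor\alpha\rfloor}\alpha^l/l!\ge2^{\lfloor\alpha\rfloor}$. Therefore

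$$
\mathrm{Err}(\phi^j)^2\ge
\begin{cases}
U,& j\le\alpha,\\[2pt]
2^{\lfloor\alpha\rfloor}\int_0^{T/2}\beta\,dt,& j>\alpha .
\end{cases} \tag{22}
$$

The map $\psi\mapsto\mathbb E\,\Pi[X,\psi(X)]$ commutes with translations. It is thus a Fourier multiplier, with symbol $\nu_k=\mathbb E\sum_l\hat w_l(k)\exp(\mathrm ik\cdot X^l)$. Jensen's inequality and the Cauchy–Schwarz inequality give

$$
\beta(t)\ge\sum_k|k|^2|1-\nu_k|^2|\hat u_t(k)|^2,\qquad\gamma\ge\frac1N\sum_k|k|^2|\nu_k|^2. \tag{23}
$$

Let $k_*$ be a shortest nonzero frequency with $|1-\nu_{k_*}|>1/2$, and let $K=|k_*|$. It exists because $\gamma<\infty$. All shorter nonzero frequencies have $|\nu_k|\ge1/2$, so $\gamma\ge cK^{n+2}/N$ whenever $K>1$.

*(a)* If $j\le\alpha$, take $\ell_f$ proportional to $\cos x_1$, normalized by $\|u_0\|_p=1$. Then (22) gives a constant lower bound. If $j>\alpha$, take $\ell_f$ proportional to $\cos(k_*\cdot x)$, with the same normalization. By (23), $\int_0^{T/2}\beta\,dt\ge U/4\ge cK^{-2p}$. Hence

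$$
\mathrm{Err}(\phi^j)^2\ge cK^{-2p}\exp(cK^{n+2}/N)\ge cN^{-2p/(n+2)} .
$$

The last step uses that $y^{-2p/(n+2)}\exp(cy)$ has a positive minimum over $y>0$.

For $j=1$, the same two costs in (21) give a worst-case squared error of at least $c\max(\gamma,K^{-2p})$. This is at least $cN^{-2p/(2p+n+2)}$.

*(b)* Apply Proposition 3(b) with $p=1$ to $\ell_f=\cos(k\cdot x)$, and look only at $t=0$. It gives $|1-\nu_k|\le C\kappa\eta\langle k\rangle$ for $k\neq0$. Thus $K\ge c/(\kappa\eta)$, and $\alpha\ge N^{2/n-o(1)}$.

It remains to bound the bias from below. Let $\chi=\psi-\Pi[X,\psi(X)]$. By (7), $\langle\chi,\psi'\rangle_*=\lambda\langle\psi,\psi'\rangle_q$ for all $\psi'\in H^q$. Taking $\psi'=\psi$ and $\psi'=\chi$ gives

$$
\lambda^2\|\psi\|_q^4\le\|\chi\|_*^2\|\psi\|_*^2\le C\lambda\langle\psi,\chi\rangle_q\|\psi\|_q^2 .
$$

For a cosine mode $\psi$, taking expectations yields $\operatorname{Re}(1-\nu_k)\ge c\lambda$. By (23), $\int_0^{T/2}\beta\,dt\ge c\lambda^2U$. Since $U>0$ and $\lambda\ge N^{-2q/n}$, both claims follow from (22). ∎

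**Remark 3 (Limitations).** The rates count trajectories rather than arithmetic operations, and their constants depend on the dimension. As in the analysis of [1], time discretization and optimization errors are not included. Neural networks are covered by Proposition 1 only. Proposition 3 uses a compact state space that is sampled everywhere, and we do not claim that its part (a) is sharp. Proposition 5 concerns the undamped iteration with the same smoother at all times and iterations, and it bounds the gradient term of (5). It does not rule out better rates for other resampling designs.
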